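# Sharp limits to local dimension selection for Gaussian random curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aubin, Bongiorno and Goia used the correction factor of a Small–Ball Probability factorization to give each curve its own Karhunen–Loève truncation level. This work determines how many components a local choice can save, on average, over a global dimension with the same mean squared error. The process is Gaussian with known covariance. For any spectrum, a rule with mean dimension $m$ saves at most $2\sqrt m$ components, and the constant is sharp. For eigenvalues $cj^{-a}(1+O(1/j))$ and $m\to\infty$, the best saving of a sequential rule based on the retained scores and the residual norm is $2-1/a$. The best unrestricted rule instead saves asymptotically $0.996\ldots(4m/a)^{1/3}$. For the same eigenvalues, the population version of the correction factor criterion is analysed at fixed radius as its tolerance vanishes. If $a\le2$, it fails to stop with probability tending to one. If $a>2$, its saving has an explicit finite limit, which is negative for $a<2.457\ldots$

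**Keywords:** Hilbert random elements, Karhunen–Loève expansion, correction factor, local dimension, lower bounds

## 1 Introduction

Truncation of the Karhunen–Loève expansion is a basic tool of functional statistics (see Ramsay and Silverman [2005], Hsing and Eubank [2015]). The number of principal components (PCs) is usually common to all the curves, and is chosen by explained variance or by an information criterion (see Li et al. [2013]).

A different proposal comes from Aubin et al. [2021]. They study the factor $C_d(x,h)$ that corrects the $d$–dimensional approximation of the probability of a ball with center $x$ and radius $h$. They then assign to $x$ the first dimension $d$ at which $C_d(x,h)$ is close to its maximum. On their neuronal dataset, mean dimensions $10.03$ and $11.02$ match the errors of the global dimensions $11$ and $12$, so about one component is saved. This evidence is numerical, and it leaves open how much a better tuning or a better criterion could save.

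Related problems have been treated in other settings. Wasilkowski [1986] studies information of varying cardinality under Gaussian measures, where stopping depends on the linear measurements already taken. Nonlinear approximation keeps the largest coordinates wherever they occur, rather than an initial segment (see Cohen and d'Ales [1997], Gao et al. [2026]). The closest lower bounds are those of Blanchard et al. [2018], whose residual filtration is adopted below. Theirs concern rates of adaptation for a fixed signal observed in noise, and do not address differences of a few components.

The aim here is to compute the possible saving, called the *gain*, for Gaussian curves. With polynomially decaying eigenvalues, the main result is that sequential rules which see the retained scores and the residual norm gain asymptotically fewer than two components. The correction factor criterion is enclosed between two such rules, and this yields its exact limiting gain. A penalized rule, by contrast, has unbounded gain. All results are at the population level: eigenfunctions and correction factors are not estimated, and no maximal dimension is imposed.

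Section 2 defines the gain. Section 3 gives bounds valid for any spectrum. Section 4 contains the exact asymptotics, and Section 5 discusses examples and the role of the assumptions. Proofs are in the Appendix.

## 2 Preliminaries: the gain of a selector

Let $H$ be a separable Hilbert space with orthonormal basis $\{\xi_j\}$. Write $x_j=\langle x,\xi_j\rangle$, and let $\Pi_d^\perp$ be the projector onto the closed span of $\{\xi_j\}_{j>d}$. Two assumptions are used.

**A.1** $X=\sum_j\sqrt{\lambda_j}Z_j\xi_j$, where the $Z_j$ are independent standard Gaussian variables, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j<\infty$.

**A.2** $\lambda_j=cj^{-a}(1+O(1/j))$ for some $c>0$ and $a>1$.

The squared residual and its mean are
$$R_d=\|\Pi_d^\perp X\|^2=\sum_{j>d}\lambda_jZ_j^2,\qquad r(d)=\sum_{j>d}\lambda_j .$$
Extend $r$ to $[0,\infty)$ by linear interpolation.

A *selector* is a measurable function $T$ of $X$, with values in $\{0,1,\dots\}$ and finite mean $m(T)=\mathbb E[T]$. Its equivalent global dimension and its gain are
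$$D(T)=r^{-1}\big(\mathbb E[R_T]\big),\qquad G(T)=D(T)-m(T).$$
Since $\mathbb E[R_T]=r(m(T)+G(T))$, an upper bound on the gain is a lower bound on the reconstruction error.

A selector is called *residual* if it is a stopping time for
$$\mathcal G_d=\sigma(Z_1,\dots,Z_d,\|X\|)=\sigma(Z_1,\dots,Z_d,R_d).$$
Examples are the first $d$ at which $R_d$ falls below an arbitrary boundary, and the first $d$ that explains a given fraction of the curve's own squared norm.

Under A.1 the PCs are independent, so the conditioning in the correction factor of Aubin et al. [2021] can be dropped:
$$C_d(x,h)=\mathbb E\Big[\big(1-\|\Pi_d^\perp(X-x)\|^2/h^2\big)_+^{d/2}\Big],\qquad M_d(h)=\sup_{x\in H}C_d(x,h).$$
For $\alpha\in(0,1)$, the population version of their criterion (16) evaluates this function at $x=X$:
$$T_{h,\alpha}=\min\{d\ge1:\ C_d(X,h)\ge(1-\alpha)M_d(h)\},\qquad\min\emptyset=\infty .$$

## 3 Some bounds for an arbitrary spectrum

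The first result is not asymptotic.

**Proposition 1** *Assume A.1.*

*(i) Every selector satisfies $G(T)\le2\sqrt{m(T)}$.*

*(ii) For any $b>0$, the selector $T=\min\{d\ge0:R_d\le b\}$ satisfies $G(T)\le2$.*

*In neither statement can $2$ be replaced by a smaller constant valid for all spectra.*

In other words, reconstructing every curve to the same tolerance never saves more than two components. The next result links the correction factor to the residual. For Gaussian processes, it is a quantitative form of Proposition 3 of Aubin et al. [2021].

**Proposition 2** *Assume A.1. For $x\in H$, $h>0$ and $d\ge1$, one has $M_d(h)=C_d(0,h)$ and*
$$\frac{C_d(x,h)}{M_d(h)}\le\exp\Big(-\frac12\sum_{j>d}\frac{x_j^2}{\lambda_j+h^2/d}\Big).\tag{1}$$
*If moreover $d\ge2$ and $r(d)<h^2$, then*
$$\frac{C_d(x,h)}{M_d(h)}\ge\Big(1-\frac{\|\Pi_d^\perp x\|^2}{h^2-r(d)}\Big)_+^{d/2}.\tag{2}$$

## 4 Exact gains for polynomial spectra

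### 4.1 Residual selectors

For $0\le\theta<a-1$, let $T_{n,\theta}$ be the first integer $d\in[n/2,2n]$ such that $R_d\le r(n)(n/d)^\theta$, or $2n$ if there is none.

**Theorem 3** *Under A.1–A.2,*
$$\lim_{m\to\infty}\ \sup\{G(T):\ T\text{ residual},\ m(T)\ge m\}=2-\frac1a .$$
*Moreover, as $n\to\infty$, $m(T_{n,\theta})\sim n$ and*
$$G(T_{n,\theta})\to2k-\frac{a}{2a-1}k^2,\qquad k=\frac{a-1}{a-1-\theta}.\tag{3}$$
*This limit equals $2-1/a$ for $\theta=(a-1)^2/(2a-1)$.*

Roughly speaking, near dimension $n$ the residual norm changes the predicted size of the next squared score by a relative amount of order $n^{-1/2}$. The decay of the eigenvalues cancels this advantage after about $\sqrt n$ steps, so the total benefit stays bounded.

### 4.2 The correction factor criterion

Proposition 2 allows $T_{h,\alpha}$ to be compared with the case $\theta=1$. This value is admissible only if $a>2$.

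**Theorem 4** *Assume A.1–A.2.*

*(i) If $a\le2$ and $h$ is fixed, then $\mathbb P(T_{h,\alpha}=\infty)\to1$ as $\alpha\to0$.*

*(ii) If $a>2$, consider any sequence of pairs $(h,\alpha)$ with $\alpha\le1/2$ and $\alpha h^2\to0$. Then $m(T_{h,\alpha})$ is eventually finite and tends to infinity, and*
$$|G(T_{h,\alpha})-g(a)|\le c_0\alpha+o(1),\qquad g(a)=\frac{(a-1)(3a^2-9a+4)}{(2a-1)(a-2)^2},$$
*where $c_0$ depends only on the spectrum. In particular, $G(T_{h,\alpha})\to g(a)$ when $h$ is bounded and $\alpha\to0$.*

The limit $g(a)$ is negative for $2<a<(9+\sqrt{33})/6=2.457\ldots$, so in that range the criterion is asymptotically worse than a global dimension. It reaches the bound $2-1/a$ only at $a=2+\sqrt2$. In case (i), a version capped at a fixed dimension returns its default value for most curves.

### 4.3 The best selector

For $\mu>0$, let $T^\star_\mu$ be the smallest minimizer of $d\mapsto R_d+\mu d$. This is the usual Lagrangian allocation rule (see Everett [1963]), and the issue is the size of its gain. With $B$ a two–sided standard Brownian motion, put
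$$\kappa=\mathbb E\Big[\max_{t\in\mathbb R}\big(B(t)-t^2/2\big)\Big]=0.99619\ldots$$
This constant, and the cube–root mechanism behind it, are classical (see Daniels and Skyrme [1985], Janson et al. [2010]).

**Theorem 5** *Assume A.1–A.2. For each $m>0$, the largest gain among selectors with mean $m$ is attained by some $T^\star_\mu$. As $m\to\infty$,*
$$\max_{m(T)=m}G(T)\sim\kappa\,(4m/a)^{1/3}.$$

The rule $T^\star_\mu$ stops at the first $d$ such that every block of squared scores starting at $d+1$ has average at most $\mu$. It therefore uses the location of the residual energy as well as its amount. It needs no radius or bandwidth.

## 5 Examples

Fractional Brownian motion on $[0,1]$ with Hurst index $(a-1)/2$ satisfies A.2 (Chigansky and Kleptsyna [2018, Theorem 2.1]). Table 1 gives some values of the formulas above.

| Process | $a$ | Correction factor | Best residual | Best selector |
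|---|---|---|---|---|
| Brownian motion | $2$ | fails to stop | $3/2$ | $\kappa(2m)^{1/3}$ |
| Hurst index $5/8$ | $9/4$ | $-85/14$ | $14/9$ | $\kappa(16m/9)^{1/3}$ |
| Hurst index $3/4$ | $5/2$ | $3/8$ | $8/5$ | $\kappa(8m/5)^{1/3}$ |
| $\lambda_j=j^{-4}$ | $4$ | $12/7$ | $7/4$ | $\kappa m^{1/3}$ |

Table 1: Asymptotic gains. For the correction factor, $h$ is fixed and $\alpha\to0$.

Neither assumption can simply be removed from Theorem 3. For A.2, consider
$$\lambda_1=\dots=\lambda_N=1,\qquad\lambda_{N+j}=2^{-j}\quad(j\ge1).\tag{4}$$
By (6) below and the central limit theorem, the residual selector $N\,\mathbb I_{\{R_0>r(0)\}}$ gains at least $(1+o(1))\sqrt{N/\pi}$.

For A.1, multiply $X$ by an independent Bernoulli$(1/2)$ variable. Using dimension $0$ for the null curve and $d$ otherwise gives gain $d/2$. Mixtures of curves of different dimensions can thus benefit much more from a local choice. The simulated test sets of Aubin et al. [2021] are such mixtures, and fall outside the present theorems.

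## A Appendix

The constants in $\lesssim$ and $O(\cdot)$ may depend on the spectrum and on fixed exponents, but not on an arbitrary selector. The norm of $L^p(\mathbb P)$ is written $\|\cdot\|_p$.

### A.1 A representation of the gain

Take $n\ge1$ and $\mu\in[\lambda_{n+1},\lambda_n]$. Put $\rho_j=\lambda_j/\mu$ and
$$S(d)=\frac{R_n-R_d}{\mu}-(d-n),\qquad\Gamma_\mu(T)=\mathbb E[S(T)].$$
For a selector $T$, define
$$\iota_j=\mathbb I_{\{T\ge j\}}-\mathbb I_{\{j\le n\}},\qquad q_j=\mathbb E|\iota_j|,\qquad\omega_j=\mathbb E[(Z_j^2-1)\mathbb I_{\{T\ge j\}}].$$
Then $S(T)=\sum_j(\rho_jZ_j^2-1)\iota_j$, and $(\rho_j-1)\iota_j\le0$ for every $j$. Since $\sum\rho_j$ and $\mathbb E[T]$ are finite, expectations can be taken term by term:
$$\Gamma_\mu(T)=\sum_jt_j,\qquad t_j=\mathbb E[(\rho_jZ_j^2-1)\iota_j]=\rho_j\omega_j-|1-\rho_j|q_j.\tag{5}$$
On the other hand, $\mathbb E[R_T]=r(D(T))$ gives
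$$G(T)-\Gamma_\mu(T)=\int_n^{D(T)}(1-\rho_{\lceil t\rceil})\,dt\ge0.\tag{6}$$
The integral vanishes for a suitable choice of $n$ and $\mu$:
$$G(T)=\Gamma_{\lambda_n}(T)\qquad\text{for }n=\max(1,\lceil D(T)\rceil).\tag{7}$$

### A.2 Proofs of the propositions of Section 3

**Proof of Proposition 1.** Let $\Sigma_d=\sum_{j\le d}(Z_j^2-1)$. Since $(\rho_j-1)\iota_j\le0$, one has $S(T)\le\Sigma_T-\Sigma_n$. Hence, by (7),
$$G(T)\le\mathbb E[\Sigma_T]=\sum_j\omega_j.\tag{8}$$

*(i)* The bound of Kingman [1962] states that a random walk with i.i.d. steps of mean $-\eta<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\eta)$. Applied to $\Sigma_d-\eta d$, it gives $\mathbb E[\Sigma_T]\le1/\eta+\eta\,m(T)$. Optimizing over $\eta$ proves (i).

*(ii)* A Chernoff bound gives $\mathbb P(T>d)\le\exp\{-(b-2r(d))/(4\lambda_{d+1})\}$. Since $\lambda_d=o(1/d)$, the mean of $T$ is finite.

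Weighting the $\chi^2_1$ law by its argument produces the $\chi^2_3$ law. As $\{T\ge j\}=\{R_{j-1}>b\}$, it follows that
$$\omega_j=\mathbb P(R_{j-1}\le b<R_{j-1}+\lambda_j\chi_2^2),$$
with $\chi^2_2$ independent of $R_{j-1}$. For $j\ge3$, take $\chi^2_2=Z_{j-1}^2+Z_{j-2}^2$. The monotonicity of the eigenvalues yields
$$\omega_j\le\mathbb P(R_{j-1}\le b<R_{j-3})=\mathbb P(T\in\{j-2,j-1\}).\tag{9}$$
The final bound also holds for $j=1,2$, because $\omega_j\le\mathbb P(T\le j-1)$. Summing in (8) gives $G(T)\le2$.

*Sharpness.* Use the spectrum (4), with $n=N$ and $\mu=1$.

For (i), fix $K>0$ and let $N=\lfloor K/\eta^2\rfloor$. Let $T$ maximize $\Sigma_d-\eta d$ over $0\le d\le N$, and denote the expected maximum by $\Psi$. By (6),
$$G(T)\ge\mathbb E[\Sigma_T]=\Psi+\eta\,m(T)\ge2\sqrt{\eta\Psi\,m(T)}.$$
Donsker's theorem and Fatou's lemma give
$$\liminf_{\eta\to0}\eta\Psi\ge\mathbb E\Big[\max_{0\le t\le K}(\sqrt2B(t)-t)\Big].$$
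The right side tends to $1$ as $K\to\infty$, since the overall supremum is exponential with mean one.

For (ii), take $b=N/2$. Then (9) is an equality for $3\le j\le N$, and $\omega_1,\omega_2\ge0$. Thus (5) and (6) give
$$G(T)\ge2\,\mathbb P(2\le T\le N-2)-\mathbb E[(T-N)_+].$$
The probability tends to one by the law of large numbers. The last term is at most $\sum_{d\ge N}r(d)/b=4/N$. ∎

**Proof of Proposition 2.** Put $Y=\Pi_d^\perp X$, $y=\Pi_d^\perp x$ and $\tau=h^2/d$, and write
$$(1-\|z\|^2/h^2)_+^{d/2}=e^{-\|z\|^2/(2\tau)}\phi(z).$$
The function $\phi$ is nonincreasing in $\|z\|$, because $(1-u)e^u$ decreases on $[0,1]$. By completing the square in each coordinate, the law of $Y-y$ weighted by $e^{-\|z\|^2/(2\tau)}$ has total mass
$$\prod_{j>d}(1+\lambda_j/\tau)^{-1/2}\exp\Big(-\frac{x_j^2}{2(\lambda_j+\tau)}\Big).$$
After normalization it is Gaussian, with coordinate means $-\tau x_j/(\lambda_j+\tau)$ and a covariance that does not depend on $x$.

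A translate of a centered Gaussian measure gives no more mass to a centered ball than the measure itself (Anderson [1955]). The integral of $\phi$ under the normalized law is therefore largest at $y=0$. This proves $M_d(h)=C_d(0,h)$ and (1).

For (2), let $u=\|Y\|^2/h^2$ and $v=\|y\|^2/h^2$. The symmetry of $Y$ and the convexity of $t\mapsto t_+^{d/2}$ give $C_d(x,h)\ge\mathbb E[(1-u-v)_+^{d/2}]$. By Minkowski's inequality,
$$C_d(x,h)^{2/d}\ge M_d(h)^{2/d}-v .$$
To conclude, divide by $M_d(h)^{2/d}$ and use $M_d(h)^{2/d}\ge\mathbb E[(1-u)_+]\ge1-r(d)/h^2$. ∎

### A.3 Proofs of the theorems of Section 4

These proofs use three lemmas, stated and proved in Appendix A.4. Set
$$s_j^2=\operatorname{Var}(R_j),\qquad W_j=\frac{R_j-r(j)}{s_j},\qquad\gamma=\sqrt{4a-2}.$$
Assumption A.2 gives
$$r(j)=\frac{j\lambda_j}{a-1}\big(1+O(1/j)\big),\qquad s_j=\frac{2\lambda_j\sqrt j}{\gamma}\big(1+O(1/j)\big).\tag{10}$$
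For $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_iw_i(Z_i^2-1)\Big\|_p\lesssim\Big(\sum_iw_i^2\Big)^{1/2}.\tag{11}$$
By Doob's inequality, the same bound holds for the maximum of the partial sums. In particular $\|W_j\|_p\lesssim1$ and, for every fixed $\eta>0$ and every $p$,
$$\mathbb P(|R_j/r(j)-1|>\eta)=O(j^{-p}).\tag{12}$$

**Proof of Theorem 3.** Consider residual selectors with $m(T)\to\infty$. For the upper bound one may assume $G(T)\ge0$, so that $D(T)\to\infty$. Then (7) and Lemma 7(i) give $\limsup G(T)\le2-1/a$.

Lemma 8 gives (3) and $m(T_{n,\theta})\sim n$. The stated value of $\theta$ corresponds to $k=(2a-1)/a$, for which the limit in (3) is $2-1/a$. ∎

**Proof of Theorem 4.** Write $T=T_{h,\alpha}$, $L=-\log(1-\alpha)$ and $\varepsilon=2Lh^2$. Say that $d$ is *accepted* if $C_d(X,h)\ge e^{-L}M_d(h)$. By (1),
$$d\text{ accepted}\ \Longrightarrow\ R_\ell\le\varepsilon/d+2L\lambda_{\ell+1}\quad\text{for all }\ell\ge d.\tag{13}$$

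*(i)* By (13), acceptance of $d$ implies $dR_d\le2L(h^2+r(0))$. By (12) and the Borel–Cantelli lemma, $R_d/r(d)\to1$ a.s. For $a\le2$ one has $\inf_{d\ge1}d\,r(d)>0$, and hence $\inf_{d\ge1}dR_d>0$ a.s. Letting $L\to0$ proves the claim.

*(ii)* Here $L\le2\alpha\le1$ and $\varepsilon\to0$. Define
$$b_d^+=\frac\varepsilon d+2L\lambda_{d+1},\qquad b_d^-=\frac\varepsilon d-\frac Ld\Big(\frac\varepsilon d+2r(d)\Big).$$
The inequalities $t-t^2/2\le1-e^{-t}\le t$ give $b_d^-\le(h^2-r(d))(1-e^{-2L/d})$. Also, $b_d^-\ge0$ forces $r(d)<h^2$. Thus (2) and (13) show that, for $d\ge2$,
$$R_d\le b_d^-\ \Longrightarrow\ d\text{ accepted}\ \Longrightarrow\ R_d\le b_d^+.\tag{14}$$
Let $n$ be the largest integer with $nr(n)\ge\varepsilon$. Then $n\to\infty$ and $\varepsilon=nr(n)(1+O(1/n))$. Uniformly for $d\in[n/2,2n]$,
$$b_d^\pm=r(n)\,n/d+O(\lambda_n),\qquad0\le b_d^+-b_d^-\lesssim\alpha\lambda_n.\tag{15}$$

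FIRST STEP. Let $\widetilde T$ be the first accepted $d\in[n/2,2n]$, or $2n$ if there is none. This step shows that $T$ can be replaced by $\widetilde T$.

Suppose that some $d<n/2$ is accepted. Apply (13) with $\ell=\max(d,\lceil n^\delta\rceil)$, where $\delta=(a-2)/(2a-2)$. If $\ell=d$, then (10) gives $\varepsilon/d\le(2^{2-a}+o(1))r(\ell)$. Otherwise $\varepsilon/d\le\varepsilon=o(r(\ell))$. In both cases
$$R_\ell\le(2^{2-a}+o(1))\,r(\ell)\qquad\text{for some }\ell\ge n^\delta .$$
Similarly, for $d\ge2n$, the event $\{T>d\}$ implies $R_d>b_d^-\ge(2^{a-2}-o(1))r(d)$.

Summing (12) shows that $\mathbb P(T\ne\widetilde T)$ and $\mathbb E|T-\widetilde T|$ are $O(n^{-p})$ for every $p$. Hence $m(T)$ is finite and tends to infinity, and
$$|\mathbb E[R_T]-\mathbb E[R_{\widetilde T}]|\le\|R_0\|_2\,\mathbb P(T\ne\widetilde T)^{1/2}=o(\lambda_n).$$
Since $D(\widetilde T)\le2n$ and $|r'|\gtrsim\lambda_n$ on $[0,3n]$, it follows that $G(T)-G(\widetilde T)\to0$.

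SECOND STEP. Let $T^\pm$ be the first $d\in[n/2,2n]$ with $R_d\le b_d^\pm$, or $2n$ if there is none. By (14), $T^+\le\widetilde T\le T^-$. By (15) and Lemma 8 with $\theta=1$, both $G(T^\pm)$ tend to the limit in (3) at $k=(a-1)/(a-2)$, which is $g(a)$. Both $D$ and $m$ are monotone in the selector, so
$$|G(\widetilde T)-g(a)|\le m(T^-)-m(T^+)+o(1).\tag{16}$$

THIRD STEP. For $\lceil n/2\rceil<j\le2n$, one has $\{T^\pm\ge j\}=\{R_{j-1}>\beta_j^\pm\}$, where
$$\beta_j^\pm=\max_{n/2\le d<j}\Big(b_d^\pm-\sum_{d<i<j}\lambda_iZ_i^2\Big).$$
The pair $(\beta^-_j,\beta^+_j)$ is independent of $R_{j-1}$, and $0\le\beta_j^+-\beta_j^-\lesssim\alpha\lambda_n$. Condition on this pair, integrate the density bound of Lemma 6(i) over $(\beta_j^-,\beta_j^+]$, and apply Jensen's inequality. This gives
$$\mathbb P(T^+<j\le T^-)\lesssim\frac\alpha{\sqrt n}\min\{\mathbb P(T^-\ge j),\mathbb P(T^+<j)\}^{1/2}\lesssim\frac\alpha{\sqrt n}\min\Big\{1,\frac n{(j-n)^2}\Big\}.$$
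The last inequality uses the fourth moment bound of Lemma 8. Summing over $j$ yields $m(T^-)-m(T^+)\lesssim\alpha$, and (16) concludes the proof. ∎

**Proof of Theorem 5.** Let $\mu\to0$, with $\lambda_{n+1}\le\mu\le\lambda_n$. The selector $T^\star_\mu$ maximizes $S$ pathwise, so
$$\Gamma^\star_\mu:=\max_T\Gamma_\mu(T)=\Gamma_\mu(T^\star_\mu)=\mathbb E\big[\max_dS(d)\big].$$
One has $\rho_j=(n/j)^a(1+O(1/j+1/n))$. The invariance principle then gives, on compact intervals,
$$n^{-1/3}S(n+\lfloor tn^{2/3}\rfloor)\ \Rightarrow\ \sqrt2B(t)-at^2/2.\tag{17}$$
Since $\mathbb E[S(d)]\le0$ and $S(n)=0$, the maximum of the left side over $|t|\le K$ is bounded in $L^4$ by (11). Its mean therefore converges.

To control distant $d$, replace each $\rho_j$ by $\min(\rho_j,2)$, which can only increase $S$. Let $n$ be large and $\ell\ge n^{2/3}$. On the block $\ell\le|d-n|<2\ell$, the modified process has mean at most $-c'\psi(\ell)$, where $c'>0$ and $\psi(\ell)=\min(\ell^2/n,\ell)$. The maximum of its centered part has $L^4$ norm $O(\sqrt\ell)$. Thus, for $y\ge0$,
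$$\mathbb P\Big(\max_{\ell\le|d-n|<2\ell}S(d)\ge y\Big)\lesssim\frac{\ell^2}{(y+\psi(\ell))^4}.$$
Integrating in $y$, or taking $y=0$, and summing over dyadic blocks gives
$$\mathbb E\Big[\sup_{|d-n|\ge\ell}S(d)_+\Big]\lesssim\frac{n^3}{\ell^4}+\frac1\ell,\qquad\mathbb P(|T^\star_\mu-n|\ge\ell)\lesssim\frac{n^4}{\ell^6}+\frac1{\ell^2}.$$
The second bound implies $m(T^\star_\mu)=n+O(n^{2/3})$. In the first, take $\ell=Kn^{2/3}$, and let $n\to\infty$ and then $K\to\infty$. With (17) and Brownian scaling, this gives
$$\Gamma_\mu^\star\sim n^{1/3}\,\mathbb E\big[\max_t(\sqrt2B(t)-at^2/2)\big]=\kappa(4n/a)^{1/3}.\tag{18}$$

Next, $T^\star_\mu\le R_0/\mu$. For fixed $\mu$ the minimizer is a.s. unique, and hence locally constant in $\mu$. By dominated convergence, $m(T^\star_\mu)$ is continuous in $\mu$. It tends to $0$ as $\mu\to\infty$ and to $\infty$ as $\mu\to0$, so it takes every value $m>0$. As $T^\star_\mu$ minimizes $\mathbb E[R_T+\mu T]$, it has the largest gain among selectors with its mean.

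Finally, $m\to\infty$ forces $\mu\to0$, and (6) with (18) gives the lower bound on this gain. Proposition 1(i) then shows that $D(T^\star_\mu)\sim m$. The upper bound follows from (7) and from (18) applied at the index $\lceil D(T^\star_\mu)\rceil$. ∎

### A.4 Technical Lemmas

Assumptions A.1–A.2 are in force throughout this section.

**Lemma 6** *For $j\ge1$ and $p\ge2$:*

*(i) $R_j$ has a density satisfying $f_j(u)\lesssim s_j^{-1}\min\{\mathbb P(R_j>u),\mathbb P(R_j\le u)\}^{1/2}$;*

*(ii) $e_j=\mathbb E[Z_j^2-1\mid R_{j-1}]$ satisfies $\|e_j-\gamma j^{-1/2}W_{j-1}\|_p\lesssim1/j$.*

**Proof.** The argument uses the standard integration by parts formula for densities (see Nualart [2006, Section 2.1]). Put
$$Q=\sum_{i>j}\lambda_i^2Z_i^2,\qquad V_j=\frac{R_j-r(j)}{2Q}+\frac{\sum_{i>j}\lambda_i^3Z_i^2}{Q^2}.$$
One has $\mathbb E[Q]=s_j^2/2$ and, by (11), $\|Q/\mathbb E[Q]-1\|_p\lesssim j^{-1/2}$. For a fixed integer $\ell>2p$, the variable $Q$ dominates $\lambda_{2j+\ell}^2\chi^2_{j+\ell}$, whence $\|\mathbb E[Q]/Q\|_p\lesssim1$. The second term of $V_j$ is at most $\lambda_j/Q$. These estimates hold for every $p$, so Hölder's inequality gives
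$$\|s_jV_j-W_j\|_p\lesssim j^{-1/2}.\tag{19}$$

Let $F$ be smooth and bounded, with bounded derivative. Apply the Gaussian identity $\mathbb E[Z_i\partial_i\Phi]=\mathbb E[(Z_i^2-1)\Phi]$ to $\Phi=F(R_j)/Q$. Multiplying by $\lambda_i$ and summing over $i>j$ yields
$$\mathbb E[F'(R_j)]=\mathbb E[F(R_j)V_j].\tag{20}$$
Hence $\mathbb E[V_j]=0$, and $R_j$ has density $f_j(u)=\mathbb E[V_j\mathbb I_{\{R_j>u\}}]$. The Cauchy–Schwarz inequality and (19) prove (i).

For (ii), integrate by parts in $Z_j$ and then use (20) conditionally on $Z_j$:
$$\mathbb E[(Z_j^2-1)F(R_{j-1})]=2\lambda_j\mathbb E[Z_j^2F'(R_{j-1})]=2\lambda_j\mathbb E[Z_j^2V_jF(R_{j-1})].$$
Thus $e_j=\mathbb E[2\lambda_jV_jZ_j^2\mid R_{j-1}]$, and $\|e_j\|_p\lesssim j^{-1/2}$. By (10), (19) and $\|W_j-W_{j-1}\|_p\lesssim j^{-1/2}$, the variable $2\lambda_jV_j$ equals $\gamma j^{-1/2}W_{j-1}$ up to $O(1/j)$ in every $L^p$. Therefore, with the same accuracy,
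$$e_j=\gamma j^{-1/2}W_{j-1}(1+e_j)+O(1/j)=\gamma j^{-1/2}W_{j-1}+O(1/j).$$
∎

**Lemma 7** *Let $T_n$ be any sequence of residual selectors, and put $U_n=(T_n-n)/\sqrt n$.*

*(i) $\limsup_n\Gamma_{\lambda_n}(T_n)\le2-1/a$.*

*(ii) If $n/2\le T_n\le2n$ and $\sup_n\|U_n\|_4<\infty$, then*
$$\Gamma_{\lambda_n}(T_n)=\mathbb E\big[\gamma W_nU_n-\tfrac a2U_n^2\big]+o(1).$$

**Proof.** Use (5) with $\mu=\lambda_n$. The variable $\iota_j$ is $\mathcal G_{j-1}$–measurable, and $(Z_1,\dots,Z_{j-1})$ is independent of $(Z_j,R_{j-1})$. Hence $\omega_j=\mathbb E[e_j\iota_j]$. Lemma 6 and Hölder's inequality give
$$|\omega_j|\lesssim j^{-1/2}q_j^{1-1/p}.\tag{21}$$

FIRST STEP. Fix $K\ge1$. Let $\ell=\lfloor K\sqrt n\rfloor$ and $J=\{j:n-\ell<j\le n+\ell\}$, and let $U'_n$ be $U_n$ clipped at $\pm\ell/\sqrt n$. For fixed $K$, uniformly over $J$,
$$\|\rho_je_j-\gamma n^{-1/2}W_n\|_2=o(n^{-1/2}),\qquad|1-\rho_j|=a|j-n|/n+O(1/n).$$
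The first estimate follows from Lemma 6(ii) and $\|W_{j-1}-W_n\|_2\to0$. Moreover,
$$\sum_{j\in J}\iota_j=\sqrt n\,U'_n,\qquad\sum_{j\in J}|j-n||\iota_j|=\tfrac n2(U'_n)^2+O(\ell).$$
Consequently,
$$\sum_{j\in J}t_j=\mathbb E\big[\gamma W_nU'_n-\tfrac a2(U'_n)^2\big]+o(1).\tag{22}$$
By completing the square, this expectation is at most $\gamma^2\mathbb E[W_n^2]/(2a)=2-1/a$.

SECOND STEP. Fix $p>8a+2$. For $u,v>0$ and $q\ge0$, one has $uq^{1-1/p}-vq\le u^pv^{1-p}$. Thus (21) gives, for $j\notin J$ and large $n$,
$$t_j\lesssim\rho_j^p\,j^{-p/2}\,|1-\rho_j|^{1-p}.$$
The indices outside $J$ fall into three ranges.

- For $j\in[n/2,2n]\setminus J$, one has $\rho_j\lesssim1$ and $|1-\rho_j|\gtrsim|j-n|/n$. These terms sum to at most $O(n^{p/2-1}\ell^{2-p})=O(K^{2-p})$.
- For $n^{1/4}<j<n/2$ and for $j>2n$, one has $|1-\rho_j|\gtrsim\rho_j$, so $t_j\lesssim n^aj^{-p/2}$. These terms sum to at most $O(n^{a-(p-2)/8})=o(1)$.
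- For $j\le n^{1/4}$, use instead $t_j=\mathbb E[(1-\rho_jZ_j^2)\mathbb I_{\{T_n<j\}}]\le\mathbb P(Z_j^2<1/\rho_j)\lesssim n^{-3/8}$. These terms sum to at most $O(n^{-1/8})$.

The constants here do not depend on $K$. Letting $n\to\infty$ and then $K\to\infty$ proves (i).

THIRD STEP. Under the hypotheses of (ii), $t_j=0$ outside $[n/2,2n]$, and $q_j\lesssim n^2/|j-n|^4$. By (21) with $p=4$, one has $|t_j|\lesssim n/|j-n|^3$ outside $J$. Hence $\sum_{j\notin J}|t_j|\lesssim K^{-2}$. By the fourth moment bound, replacing $U'_n$ with $U_n$ in (22) costs $O(1/K)$. Letting $n\to\infty$ and then $K\to\infty$ proves (ii). ∎

**Lemma 8** *Fix $0\le\theta<a-1$, and suppose that $b_d=r(n)(n/d)^\theta+O(\lambda_n)$ uniformly for $d\in[n/2,2n]$. Let $T_n$ be the first $d$ in this interval with $R_d\le b_d$, or $2n$ if there is none. Then $\|T_n-n\|_4\lesssim\sqrt n$, and $G(T_n)$ converges to the limit in (3).*

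**Proof.** By (10), on $[n/2,2n]$,
$$r(d)-b_d=r(n)\{(n/d)^{a-1}-(n/d)^\theta\}+O(\lambda_n).\tag{23}$$
The main term has the sign of $n-d$, and its absolute value is $\gtrsim\lambda_n|d-n|$. If $T_n<n$, then $R_{T_n}\le b_{T_n}$. If $T_n>n$, then $R_{T_n-1}>b_{T_n-1}$. In either case,
$$|T_n-n|\lesssim1+\lambda_n^{-1}\max_{n/2\le d\le2n}|R_d-r(d)|,$$
and (11) gives the moment bound.

For fixed $K$, (23) and (11) show that, uniformly for $|d-n|\le K\sqrt n+1$,
$$R_d-b_d=s_nW_n-\lambda_n(d-n)/k+o_P(\lambda_n\sqrt n).$$
The sequence $U_n=(T_n-n)/\sqrt n$ is tight. Evaluating the display at $T_n$ and $T_n-1$ therefore gives $U_n-2kW_n/\gamma\to0$ in probability. The fourth moment bounds upgrade this to convergence in $L^2$. By Lemma 7(ii),
$$\Gamma_{\lambda_n}(T_n)\to2k-\frac{2ak^2}{\gamma^2}=2k-\frac{ak^2}{2a-1}.$$

It remains to pass from $\Gamma_{\lambda_n}$ to $G$. Since $\mathbb E[U_n]\to0$,
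$$r(n)-r(D(T_n))=\lambda_n\big(\Gamma_{\lambda_n}(T_n)+m(T_n)-n\big)=o(\lambda_n\sqrt n).$$
As $D(T_n)\in[n/2,2n]$, this gives $D(T_n)-n=o(\sqrt n)$. The integral in (6) is then $O((1+|D(T_n)-n|)^2/n)=o(1)$. ∎
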